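# Relative Loss Bounds for Nonlinear Gradient Descent: A Proof by Stationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the relative loss bounds of Warmuth and Jagota for the main, dual and reparameterized gradient-descent updates. The slack in the bound for one trial is a convex function of the comparison vector, and the update says precisely that this function is stationary at the current hypothesis. The slack is zero there, so it is non-negative everywhere. This one argument covers all three updates under the original assumptions. It uses neither the three-point identity nor the duality of distance functions.

## 1 Introduction

This paper simplifies the proof of the main theorem of Warmuth and Jagota [WJ97, Theorem 1]. We begin with their model.

Trials take place at times $t=0,h,2h,\ldots$, where $h\in(0,1]$. In trial $t$ the learner holds a hypothesis $\omega_t$, is charged $hL_t(\omega_t)$, and moves to $\omega_{t+h}$. A *link function* is a function $f$ on an open interval $\mathcal I$ with $0<f'<\infty$. Applied to each component, it turns the parameters $\omega\in\mathcal I^n$ into alternate parameters $\theta=f(\omega)$, and a loss can be viewed as a function of either. For a learning rate $\eta>0$, the three updates are

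$$
\begin{aligned}
\text{main:}\quad & \theta_{t+h}=\theta_t-\eta h\,\nabla_\omega L_t(\omega_t),\\
\text{dual:}\quad & \omega_{t+h}=\omega_t-\eta h\,\nabla_\theta L_t(\omega_t),\\
\text{reparameterized:}\quad & \theta_{t+h}=\theta_t-\eta h\,\nabla_\theta L_t(\omega_t).
\end{aligned}\tag{1}
$$

As in [WJ97], the partial derivatives in (1) are assumed to exist and be finite, and the iterates to be defined. The main update is also known as mirror descent [NY83, BT03].

The bounds compare the learner with a fixed vector $\omega^*$. In the style of Kivinen and Warmuth [KW97], progress is measured by a distance function, here the Bregman divergence

$$
\Delta_f(a,b)=\sum_i\int_{b[i]}^{a[i]}\bigl(f(r)-f(b[i])\bigr)\,dr. \tag{2}
$$

The simplest earlier proof we know is essentially the original one. It bounds the excess loss by an inner product, substitutes the update, and converts the result into distances by the three-point identity [CT93]

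$$
(\omega^*-\omega_t)\cdot(\theta_t-\theta_{t+h})
=\Delta_f(\omega^*,\omega_{t+h})-\Delta_f(\omega^*,\omega_t)-\Delta_f(\omega_t,\omega_{t+h}). \tag{3}
$$

The dual update is then reduced to the main one by a second identity,

$$
\Delta_f(a,b)=\Delta_{f^{-1}}(f(b),f(a)). \tag{4}
$$

The route through (3) remains standard; see [Ora19, Lemma 6.10] and [PZTT25]. Other analyses use a growth inequality for the objective that the *new* hypothesis minimizes [CT93, Che26], a reduction to follow-the-regularized-leader [McM14], or a comparison with continuous time [KM14].

Our proof uses a function that the *old* hypothesis minimizes. For the main update it is

$$
\omega\;\longmapsto\;\eta hL_t(\omega)+\Delta_f(\omega,\omega_t)-\Delta_f(\omega,\omega_{t+h}).
$$

The statement that its value at $\omega_t$ is at most its value at $\omega^*$ is already the bound for one trial.

The ingredients have precedents. That a difference of two Bregman divergences is affine is well known, and underlies Bregman Voronoi diagrams [NBN07]. The closest work is that of Léger and Aubin-Frankowski [LA23] on minimizing a fixed function with a general cost. They take the one-trial inequality as a definition, called *cross-convexity*, and write their update as the corresponding first-order condition. They identify cross-convexity with ordinary convexity, in the appropriate parameters, for mirror descent and for natural gradient descent, which is the dual update (their Proposition 4.7 and Lemma 4.10).

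Their general criterion rests on a theorem of Kim and McCann [KM12] about the convexity of differences of $C^4$ costs with non-negative cross-curvature. For Bregman costs they also indicate a direct calculation. Our argument can be seen as the flat case of their criterion, proved without the geometry or the extra smoothness. The contribution is this elementary proof, and we claim no new bounds.

## 2 Properties of the distance functions

We need only the first derivatives of (2). Its one-dimensional summand is $\int_b^a f(r)\,dr-(a-b)f(b)$, so

$$
\frac{\partial\Delta_f(a,b)}{\partial a[i]}=f(a[i])-f(b[i]),
\qquad
\frac{\partial\Delta_f(a,b)}{\partial b[i]}=(b[i]-a[i])\,f'(b[i]). \tag{5}
$$

Each update in (1) differentiates the loss in one parameter vector, which we call $z$, and takes its step in a possibly different one, which we call $p$. Let $D_t(z)$ be the distance between a variable point and the hypothesis at time $t$, as follows.

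| Update | $z$ | $p$ | $D_t(z)$ |
|---|---|---|---|
| Main | $\omega$ | $\theta$ | $\Delta_f(\omega,\omega_t)$ |
| Dual | $\theta$ | $\omega$ | $\Delta_f(\omega_t,\omega)$ |
| Reparameterized | $\theta$ | $\theta$ | $\frac12\lVert\theta-\theta_t\rVert_2^2$ |

In every row $z$ ranges over an open box, and

$$
D_t(z_t)=0,\qquad \nabla_z D_t=p-p_t. \tag{6}
$$

For the first row, the gradient is the first formula of (5). For the second row, it is the second formula divided by $d\theta[i]/d\omega[i]=f'(\omega[i])$. The third row is immediate.

## 3 Relative Loss Bounds for the Three Updates

Let $T$ be a multiple of $h$. Sums over $t$ run through $t=0,h,\ldots,T-h$, the trials that lead from $\omega_0$ to $\omega_T$. We return to this indexing at the end of the section.

**Theorem 1** ([WJ97]) *Let $f$ be a link function and let $\omega_0,\omega^*\in\mathcal I^n$ be arbitrary.*

- *If each $L_t$ is convex in $\omega$, the main update satisfies*
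$$
\sum_t hL_t(\omega_t)\le\sum_t hL_t(\omega^*)+\frac{\Delta_f(\omega^*,\omega_0)-\Delta_f(\omega^*,\omega_T)}{\eta}+\frac1\eta\sum_t\Delta_f(\omega_t,\omega_{t+h}).
$$

- *If each $L_t$ is convex in $\theta$, the dual update satisfies*
$$
\sum_t hL_t(\omega_t)\le\sum_t hL_t(\omega^*)+\frac{\Delta_f(\omega_0,\omega^*)-\Delta_f(\omega_T,\omega^*)}{\eta}+\frac1\eta\sum_t\Delta_f(\omega_{t+h},\omega_t).
$$

- *If each $L_t$ is convex in $\theta$, the reparameterized update satisfies*
$$
\sum_t hL_t(\omega_t)\le\sum_t hL_t(\omega^*)+\frac{\lVert\theta_0-\theta^*\rVert_2^2-\lVert\theta_T-\theta^*\rVert_2^2}{2\eta}+\frac1{2\eta}\sum_t\lVert\theta_{t+h}-\theta_t\rVert_2^2.
$$

**Proof** By (6) and (1), the function $D_t-D_{t+h}$ has the constant gradient $p_{t+h}-p_t=-\eta h\nabla_zL_t(z_t)$. Hence

$$
G_t=\eta hL_t+D_t-D_{t+h}
$$

is convex in $z$ and stationary at $z_t$. Therefore $G_t(z_t)\le G_t(z^*)$, that is,

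$$
\eta hL_t(z_t)-D_{t+h}(z_t)\;\le\;\eta hL_t(z^*)+D_t(z^*)-D_{t+h}(z^*). \tag{7}
$$

Sum over $t$ and divide by $\eta$. The three rows of the table give the three bounds. ∎

The proof uses the fact that a convex function on an open box is minimal at any point where its partial derivatives vanish. This needs no further smoothness. A subgradient exists at every point of the box [Roc70, Theorem 23.4], and restricting to coordinate lines shows that its components are the partial derivatives.

Both this proof and the standard one use first-order convexity once and end with a telescoping sum. The saving lies in the steps between. The inner product with $\omega^*-\omega_t$ is never formed, and identities (3) and (4) need not be found or verified. Identity (3) determines the affine function $D_t-D_{t+h}$ completely, whereas we need only its slope, which comes from differentiating the definition. The last sum in each bound also requires no calculation, since it appears when $z_t$ is substituted into $G_t$.

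The argument can be reversed, which explains why each update goes with its distance function.

**Corollary 2** *Fix a row of the table, a point $z_t$, and a loss $L_t$ that is convex in $z$ and has partial derivatives at $z_t$. A point $z_{t+h}$ of the box satisfies (7) for all $z^*$ if and only if it is given by the corresponding update in (1).*

**Proof** Sufficiency was shown above. Conversely, (7) says that $z_t$ minimizes $G_t$ on an open set, so $0=\nabla_zG_t(z_t)=\eta h\nabla_zL_t(z_t)+p_{t+h}-p_t$. ∎

In [WJ97] the sums are printed with upper limit $T$, while the final distance involves $\omega_T$. If trial $T$ is included, that distance must involve $\omega_{T+h}$. This is what the original proof yields, and it is Theorem 1 with $T+h$ in place of $T$.

The adjustment is necessary. Take $n=h=1$, $\eta=\frac12$, the identity link, $\omega_0=1$ and $\omega^*=0$. Let $L_t=0$ for $t<T$ and $L_T(\omega)=\omega^2/2$. Then $\omega_T=1$ and $\omega_{T+1}=\frac12$, and each unadjusted bound would read $\frac12\le\frac14$.

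## 4 Normalized Updates and Strongly Convex Losses

Inequality (7) requires only that $D_t(z_t)=0$ and that $z_t$ minimize $G_t$ among the comparison vectors. Two known results outside Theorem 1 therefore follow in the same way.

The EG update [KW97] is the main update for $f=\ln$, started at a positive probability vector and followed in each trial by division by a normalizer $Z_t$. Now $\nabla G_t(\omega_t)=-(\ln Z_t)(1,\ldots,1)$, which is orthogonal to the probability simplex. So $\omega_t$ minimizes the convex function $G_t$ among positive probability vectors, and the first bound holds for every such $\omega^*$.

The difference $D_t-D_{t+h}$ need not be affine either. Let $\eta=h=1$, and suppose that each $L_t-\frac\mu2\lVert\cdot\rVert_2^2$ is convex on $\mathbf R^n$, with $\mu>0$. For $D_t(z)=\frac{\mu t}2\lVert z-z_t\rVert_2^2$, the function $G_t$ is still convex. It is stationary at $z_t$ exactly when $z_{t+1}=z_t-\nabla L_t(z_t)/(\mu(t+1))$. Summing (7), with $D_0=0$ and $D_T\ge0$, gives the logarithmic bound of Hazan, Agarwal and Kale [HAK07]:

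$$
\sum_t\bigl(L_t(z_t)-L_t(z^*)\bigr)\le\sum_t\frac{\lVert\nabla L_t(z_t)\rVert_2^2}{2\mu(t+1)}.
$$

## 5 Conclusion

All three relative loss bounds of Warmuth and Jagota follow from the fact that a stationary point of a convex function is a minimum. The update is the stationarity condition, and the bound for one trial is the resulting minimality. The earlier proof was already short, and this view removes both of the identities on which it relied.
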